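Claude

*Autonomous unpublished manuscript*

NOTE

# CONSTRAINED CROSS-VALIDATION FOR KERNEL REGRESSION WITH EXPONENTIALLY MANY IRRELEVANT REGRESSORS

*Abstract*—Hall, Li, and Racine (2007) proved that least squares cross-validation smooths out a fixed number of regressors that are independent of the response and the relevant regressors. We let the number $d$ of such regressors grow with the sample size $n$, allow them any joint distribution under which each varies in the sample, and bound the total influence of the regressors on the kernel. Suppose that the regressors are bounded, the errors are sub-Gaussian, and the relevant part of the model has $p_1\ge1$ continuous regressors and meets the usual smoothness and trimming conditions. Then their conclusions hold, uniformly over the irrelevant regressors, when $\log d=o(n^{p_1/(p_1+4)})$. For coin-toss dummies, and a search that uses a bounded number of regressors at a time, this growth condition is also necessary.

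## I. Introduction and Background

A kernel estimator with one smoothing parameter per regressor can discard a regressor by oversmoothing it. Hall, Li, and Racine (2007), henceforth HLR, building on Hall, Racine, and Li (2004), showed that cross-validation does so automatically, while smoothing the relevant regressors optimally. Li, Ouyang, and Racine (2009) treat weakly dependent data, and Selk (2022) treats functional regressors. These results hold the number of regressors fixed. So do the convergence rates for large bandwidth matrices in Conn and Li (2019) and Moriyama (2026).

Growing dimension has been handled by other procedures. The rodeo of Lafferty and Wasserman (2008) allows at most logarithmically many regressors. Comminges and Dalalyan (2012) and Ruan, Liu, and Jordan (2021) select among exponentially many, but are not concerned with optimal smoothing. Jiang and Tokdar (2021) obtain consistent selection, and the optimal rate up to logarithms, from a Gaussian process prior with independent Gaussian regressors. With two derivatives they require $\log d=O(n^{p_1/(p_1+4)})$, the range in which irrelevant regressors leave the minimax rate unchanged (Yang & Tokdar, 2015).

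In this paper we ask how many irrelevant regressors the HLR estimator and criterion can remove. We keep HLR's independence assumption and place a budget on the smoothing parameters, similar to the bound on inverse bandwidths in White, Stefanski, and Wu (2017). The budget can be chosen to be vacuous when $d$ is fixed. With bounded regressors, sub-Gaussian errors, and the regularity conditions of section II, the conclusions of HLR's theorem 2.1, including the limiting constants, hold when $\log d=o(n^{p_1/(p_1+4)})$. The irrelevant regressors need no density and may be collinear, serially dependent, or deterministic. We know of no earlier result of this kind for jointly cross-validated bandwidths.

Section II states the main results. Section III shows in what sense the growth condition is sharp. The proofs are in the appendix.

## II. Regression Models Having Many Irrelevant Regressors

Let $Y_i=\bar g(\bar X_i)+u_i$ with $E(u_i|\bar X_i)=0$. The relevant vector $\bar X_i$ has $p_1\ge1$ continuous and $q_1\ge0$ unordered discrete components, and the law of $(\bar X_i,Y_i)$ does not depend on $n$. Let $\bar f$ be the density of $\bar X_i$ and let $\sigma^2(\bar x)=E(u_i^2|\bar X_i=\bar x)$. Integrals include summation over the discrete components.

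We also observe $d=d_n\ge1$ irrelevant regressors, indexed by $s\in\mathcal I$ and collected in an $n\times d$ array $\tilde{\mathbf X}$. We assume that

$$\text{the }(\bar X_i,Y_i)\text{ are i.i.d., and }\tilde{\mathbf X}\text{ is independent of }\{(\bar X_i,Y_i)\}_{i=1}^n.\tag{1}$$

Every regressor treated as continuous takes values in $[0,1]$, and the discrete ones have a uniformly bounded number of categories.

For any regressor $s$, let $D_s(i,j)$ be $|X_{is}-X_{js}|$ if it is continuous and $1(X_{is}\ne X_{js})$ if it is discrete. Its kernel factor is, respectively,

$$k_s(D)=K(D/h_s)/K(0),\quad 0<h_s\le\infty,\qquad\text{or}\qquad k_s(D)=\lambda_s^{D},\quad 0\le\lambda_s\le1,\tag{2}$$

with $0^0=1$. Put $\mathcal K_{ij}=\prod_sk_s(D_s(i,j))$ and $\hat g_{-i}=\sum_{j\ne i}\mathcal K_{ij}Y_j/\sum_{j\ne i}\mathcal K_{ij}$. The criterion for $\theta=(h,\lambda)$ is

$$CV(\theta)=\frac1{n_\omega}\sum_{i=1}^nw_i(Y_i-\hat g_{-i})^2,\qquad w_i=\omega_iw(\bar X_i),\quad n_\omega=\sum_i\omega_i,\tag{3}$$

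where $0\le w\le1$, and $\omega_i\in[0,1]$ is a function of $\tilde{\mathbf X}$. This covers trimming coordinate by coordinate, and also no trimming.

The number $\tau_s=1-k_s(1)\in[0,1]$ measures the influence of regressor $s$ on the kernel. Fix $\epsilon\in(0,1)$ and a budget $B\ge p_1+q_1$. Let $\Theta$ be the set of $\theta$ with

$$\sum_s\tau_s\le B,\qquad H:=\prod_{s\text{ continuous}}\min(h_s,1)\ge n^{\epsilon-1},\tag{4}$$

$$\sum_{j\ne i}\mathcal K_{ij}\ge1\quad\text{whenever }w_i>0.\tag{5}$$

The bound on $H$ corresponds to HLR's lower bound, and (5) prevents division by 0. Let $\Theta^0$ be the subset of $\Theta$ on which at most $B$ of the $\tau_s$ are nonzero. In $\Theta$ all regressors may be active at once. Neither set depends on which regressors are relevant. Throughout, $\hat\theta$ is a global minimizer of $CV$ over either $\Theta$ or $\Theta^0$.

We assume that

$$\begin{aligned}&\bar g,\ \bar f,\ \sigma^2,\text{ and }1/\sigma^2\text{ are bounded; }\textstyle\int w\bar f>0;\ \bar f\text{ is bounded away from 0}\\&\text{near the support of }w\text{ (within the unit cube); }P(n_\omega\ge cn)\to1\text{ for some }c>0;\end{aligned}\tag{6}$$

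$$\begin{aligned}&K\text{ is a symmetric, Hölder-continuous density, nonincreasing}\\&\text{on }[0,\infty),\text{ with }K(v)<K(0)\text{ for }v\ne0.\end{aligned}\tag{7}$$

Our benchmark uses the relevant regressors only. Let $\bar\theta$ and $\bar H$ be the relevant parts of $\theta$ and $H$. Let $\bar{\mathcal K}(\bar x)$ be the product of the relevant kernel factors between $\bar x$ and $\bar X_1$, and put $\mu(\bar x)=E\bar{\mathcal K}(\bar x)$. Define

$$\bar b(\bar x)=\frac{E[\bar{\mathcal K}(\bar x)\{Y_1-\bar g(\bar x)\}]}{\mu(\bar x)},\qquad\bar v(\bar x)=\frac{E[\bar{\mathcal K}(\bar x)^2\{Y_1-\bar g(\bar x)-\bar b(\bar x)\}^2]}{\mu(\bar x)^2}.$$

The leading term of the benchmark's risk is $M=M_1+M_2$, where

$$M_1=\int\bar b^2w\bar f,\qquad M_2=\frac1{n-1}\int\bar vw\bar f.$$

Let $M_n^*$ be the infimum of $M$ subject to $\bar H\ge n^{\epsilon-1}$, and put $\nu_n=nM_n^*$. We require either

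$$\sup_{\bar x}E(e^{cu_i^2}|\bar X_i=\bar x)<\infty\text{ for some }c>0,\quad B\text{ fixed},\quad\log(nd)=o(\nu_n),\tag{8}$$

or, for some $\delta>0$,

$$\sup_{\bar x}E(|u_i|^r\,|\,\bar X_i=\bar x)<\infty\text{ for all }r,\quad B=o(\log n),\quad\log(nd)=O(n^{-\delta}\nu_n).\tag{9}$$

Under (9) the budget may diverge, so no bound on $p_1+q_1$ need be known.

Finally, let $L_{ij}=\prod_{s\in\mathcal I}k_s(D_s(i,j))$ and

$$\ell_i=\sum_{j\ne i}L_{ij},\qquad N_i=\frac{\ell_i^2}{\sum_{j\ne i}L_{ij}^2},\qquad\mathcal L=\frac1{n_\omega}\sum_i\omega_i\Big(1-\frac{N_i}{n-1}\Big),$$

with $0/0=0$. The ratio $(n-1)/N_i\ge1$ is the sample version of HLR's variance factor $\tilde R$. Thus $\mathcal L$ is the fraction of the effective sample that is lost to the irrelevant regressors.

**Theorem 2.1** *Assume (1), (6), (7), and either (8) or (9). Then each of*

$$M(\hat\theta),\qquad\frac1{n_\omega}\sum_iw_i\{\hat g_{-i}-\bar g(\bar X_i)\}^2\Big|_{\theta=\hat\theta},\qquad CV(\hat\theta)-\frac1{n_\omega}\sum_iw_iu_i^2\tag{10}$$

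*equals $\{1+o_p(1)\}M_n^*$, and $M_2(\hat\theta)\mathcal L(\hat\theta)=o_p(M_n^*)$.*

This theorem assumes no smoothness of $\bar g$ or $\bar f$, and nothing further about the law of $\tilde{\mathbf X}$. To describe the individual smoothing parameters we add three conditions. The first fixes the order of the bias. For some $\beta>0$ with $\epsilon<\beta/(p_1+\beta)$, and constants $c,C>0$,

$$\begin{aligned}&M_1\ge c\min(h_s,1)^\beta\text{ for every }\bar\theta\text{ and every relevant continuous }s;\\&M_1\le Ch^\beta\text{ when all relevant }h_s\text{ equal }h\text{ and all relevant }\lambda_s\text{ equal }0.\end{aligned}\tag{11}$$

The second says that each irrelevant regressor varies. For some $c_1>0$, with probability tending to 1,

$$\begin{aligned}&\text{for each }s\in\mathcal I\text{ there are sets }E_1,E_2\subset\{i:\omega_i\ge c_1\},\text{ each of size}\\&\text{at least }c_1n,\text{ with }D_s(i,j)\ge c_1\text{ for }i\in E_1,\ j\in E_2.\end{aligned}\tag{12}$$

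When $\omega_i\equiv1$, this holds for a rescaled time trend. By Hoeffding's inequality it also holds for i.i.d. rows with uniformly nondegenerate marginals if $\log d=o(n)$. The third condition is that

$$\begin{aligned}&K\text{ is Gaussian; or }B\text{ is fixed, }K\text{ has compact support, and}\\&1-K(v)/K(0)\sim c_*|v|^\alpha\text{ as }v\to0,\text{ with }c_*>0\text{ and }0<\alpha\le2.\end{aligned}\tag{13}$$

The limiting constants come from HLR's function

$$\chi(a,b)=\int\Big(\sum_{s=1}^{q_1}b_sB_{1s}+\sum_{s=1}^{p_1}a_s^2B_{2s}\Big)^2w\bar f+\frac{\kappa^{p_1}}{a_1\cdots a_{p_1}}\int\sigma^2w.$$

Here $\kappa=\int K^2$ and $B_{2s}=\frac12(\bar g_{ss}+2\bar g_s\bar f_s/\bar f)\int v^2K(v)dv$, subscripts on $\bar g$ and $\bar f$ denoting derivatives. Also, $B_{1s}(\bar x)$ is the sum of $\{\bar g(\bar x')-\bar g(\bar x)\}\bar f(\bar x')/\bar f(\bar x)$ over the $\bar x'$ that differ from $\bar x$ only in the $s$th discrete component. Our version of HLR's conditions on the relevant part of the model is that

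$$\begin{aligned}&w\text{ vanishes near the boundary of }[0,1]^{p_1};\text{ in the interior, }\bar g\text{ and }\bar f\text{ have two}\\&\text{continuous derivatives and }\sigma^2\text{ is continuous; }M_1\to0\text{ only if }\bar\theta\to0;\\&\chi\text{ has a unique minimizer }(a^0,b^0)\text{ over }a_s>0,\ b_s\ge0.\end{aligned}\tag{14}$$

**Theorem 2.2** *Assume the conditions of theorem 2.1, and (11)–(13). Then $\nu_n\asymp n^{p_1/(p_1+\beta)}$ and, in probability,*

$$\mathcal L(\hat\theta)\to0,\qquad\min_{s\in\mathcal I}\hat h_s\to\infty,\qquad\min_{s\in\mathcal I}\hat\lambda_s\to1,$$

*the minima being over the continuous and the discrete irrelevant regressors, respectively. If $\epsilon<4/(p_1+4)$, then (14) implies (11) with $\beta=4$, and in that case the relevant smoothing parameters satisfy*

$$n^{1/(p_1+4)}\hat h_s\to a_s^0,\qquad n^{2/(p_1+4)}\hat\lambda_s\to b_s^0\qquad\text{in probability.}$$

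For fixed $d$ and $B\ge p_1+q_1+d$ the budget is vacuous, and theorem 2.2 gives the conclusion of HLR's theorem 2.1. It does so without their bound $H\le n^{-\epsilon}$, and it covers the Gaussian kernel. On the other hand, we assume bounded regressors, the global bounds in (6), (8), and (9), a product weight, constraint (5), and the kernel shapes in (7) and (13), which HLR do not.

The trimming in (14) needs no knowledge of the relevant set if the number of continuous regressors is bounded, however many discrete ones there are. With many continuous regressors one can take $w_i\equiv1$ and use (11) directly. Boundary bias may then change $\beta$. For example, $\beta=3$ for a uniform scalar regressor with $\bar g(x)=x$.

## III. Behavior Beyond the Threshold

We now show that $o(\nu_n)$ in (8) cannot be replaced by any positive multiple of $\nu_n$.

**Theorem 3.1** *Assume (1), (6), (7), (11), and the moment condition in (8). Let $B\ge p_1+q_1+1$ be fixed, let $\omega_i\equiv1$, and let the entries of $\tilde{\mathbf X}$ be independent fair coin tosses, treated as discrete. Suppose that $\liminf(\log d)/\nu_n>0$. For every $\eta>0$ there is $c>0$ such that, for large $n$, with probability at least $1-\eta$,*

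$$CV(\hat\theta)-\frac1n\sum_iw_iu_i^2\le(1-c)M_n^*\qquad\text{and}\qquad\sum_{s\in\mathcal I}(1-\hat\lambda_s)\ge c.$$

*If the search is over $\Theta^0$, the second inequality gives $\min_{s\in\mathcal I}\hat\lambda_s\le1-c/B$.*

Apply this along subsequences. In the coin-toss model, the conclusion of theorem 2.1 holds if and only if $\log d=o(n^{p_1/(p_1+\beta)})$, for either search set. On $\Theta^0$, under (13), the same condition is necessary and sufficient for $\min_{s\in\mathcal I}\hat\lambda_s\to1$. On $\Theta$ we prove that the third quantity in (10) misbehaves beyond the threshold, but we do not determine whether the individual smoothing parameters do.

Some restriction on the search is needed even for polynomial $d$. Let $Y_i=\pm1$ be nondegenerate, code the coins as $\tilde X_{is}=\pm1$, and let $d/n^4\to\infty$. Smooth out every relevant regressor and set $-\log\lambda_s=\rho\,d^{-1}(\sum_lY_l\tilde X_{ls})^2$. Then $\mathcal K_{ij}$ is proportional to $\exp(\rho S_{ij}/2)$, where

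$$S_{ij}=d^{-1}\sum_s\Big(\sum_lY_l\tilde X_{ls}\Big)^2\tilde X_{is}\tilde X_{js}.$$

Given the responses, $S_{ij}$ has mean $2Y_iY_j$ and variance at most $3n^2/d$ for $i\ne j$. By Chebyshev's inequality all these $S_{ij}$ are within 1 of their means with probability tending to 1. Letting $\rho\to\infty$ then drives $CV$ to 0, although no relevant regressor is used.

## APPENDIX

### PROOF OF THEOREM 2.1

There are too many smoothing parameters for a union bound over a grid. We therefore write the smoothing matrix, including its denominators, as an exact mixture of matrices that typically involve few regressors. The idea is related to Maurey's sampling argument (Pisier, 1981).

We condition on an array $\tilde{\mathbf X}$ with $n_\omega\ge cn$. By (1), the law of the other data is unchanged. Constants do not depend on $n$, $d$, $\theta$, or $\tilde{\mathbf X}$. Those written $C_0$ do not depend on $B$ either, while $C$ and $1/c$ are at most $e^{C_0B}$, which is $n^{o(1)}$ under (9).

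**Step (i): Preparations.** Let $\theta$ satisfy (4). Put $\tau=\sum_{s\in\mathcal I}\tau_s$ and $J=\{s\in\mathcal I:\tau_s>1/2\}$, so that $|J|\le2\tau\le2B$. For $i\ne j$ write $\mathcal K_{ij}=G_{ij}\Lambda_{ij}$, where $G$ collects the relevant factors and those in $J$. Set $G_{ii}=0$. Then

$$1\ge\Lambda_{ij}\ge\pi_0:=\prod_{s\in\mathcal I\setminus J}(1-\tau_s)\ge4^{-B}.$$

With $g_i=\bar g(\bar X_i)$, define

$$U_{ij}=\frac{G_{ij}}{1\vee\sum_lG_{il}},\qquad W_{ij}=\frac{U_{ij}\Lambda_{ij}}{1-\sum_lU_{il}(1-\Lambda_{il})},\qquad e_i=\sum_jW_{ij}(Y_j-g_i).$$

Both matrices have row sums at most 1, and $W_{ij}\ge\pi_0U_{ij}$. If $\sum_{j\ne i}\mathcal K_{ij}\ge1$, then $e_i=\hat g_{-i}-g_i$.

Write $\langle y,y'\rangle=\sum_iw_iy_iy_i'$ and $\|y\|^2=\langle y,y\rangle$, and put

$$T=\|e\|^2-2\langle u,e\rangle,\qquad R=E\|e\|^2,\qquad V=\sum_{i,j}w_iU_{ij}^2.$$

On $\Theta$ we have $n_\omega CV=\|u\|^2+T$. Since $\sigma^2$ is bounded below, $EV\le CR$.

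We next use a covering argument of the kind in Devroye and Wagner (1980) and Spiegelman and Sacks (1980). Choose $c_K>0$ with $K(c_K)\ge K(0)/2$. Cut each continuous coordinate of $G$ into intervals of length $c_Kh_s$, and each discrete coordinate into its categories. Within a resulting cell, $G_{il}\ge c$ for $i\ne l$. So the denominator of $U_{ij}$ is at least $c$ times the number of observations in the cell of $i$. Each cell therefore contributes to $\sum_iU_{ij}$ at most $C$ times its largest $G_{ij}$. Because $\sum_{m\ge0}K(mc_K)<\infty$, we obtain, for every sample,

$$\max_j\sum_iU_{ij}\le C.\tag{A1}$$

**Step (ii): The mean.** Call $i$ *good* if $\ell_i\bar H\ge n^{\epsilon/2}$. Form cells as above from the coordinates in $J$ alone. There are at most $C\bar H/H$ cells, and $L_{ij}\ge c$ within each. A cell containing an index that is not good has at most $Cn^{\epsilon/2}/\bar H$ members. Hence at most $Cn^{1-\epsilon/2}=o(n)$ indices are not good.

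Fix a good $i$ and condition on $\bar X_i=\bar x$ in the support of $w$. By (6), $\mu(\bar x)\ge c\bar H$. So $F=\sum_{j\ne i}\mathcal K_{ij}$ has mean $m=\ell_i\mu(\bar x)\ge cn^{\epsilon/2}$ and variance at most $m$. The sum

$$\Phi=\sum_{j\ne i}\mathcal K_{ij}\{Y_j-\bar g(\bar x)-\bar b(\bar x)\}$$

has independent centered terms, and $E\Phi^2/m^2=\bar v(\bar x)/N_i\ge c/n$.

On $\{F\ge m/2\}$ we have $e_i=\bar b+\Phi/F$, which differs from $\bar b+\Phi/m$ by at most $2|\Phi||F-m|/m^2$. Expanding the product of sums gives $E\Phi^2(F-m)^2\le(1+3m)E\Phi^2$. The event $\{F<m/2\}$ has probability at most $e^{-m/8}$ by Chernoff's bound. Its contribution is negligible, since the fourth moments of $e_i$ and $\Phi/m$ are at most polynomial in $n$. Thus, uniformly,

$$E(e_i^2|\bar X_i=\bar x)=\{1+o(1)\}\{\bar b(\bar x)^2+\bar v(\bar x)/N_i\}.$$

Sum over the good indices and use $1/y\ge1+(1-y)$ with $y=N_i/(n-1)$. Uniformly over (4),

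$$R\ge\{1-o(1)\}n_\omega(M+M_2\mathcal L),\qquad\text{and}\qquad R=\{1+o(1)\}n_\omega M\ \text{ if }\tau=0.\tag{A2}$$

In particular, $\Gamma:=n_\omega M_1+EV\le CR$. Note that $\Gamma$ depends only on the parameters of $G$.

**Step (iii): A mixture representation.** For $s\in\mathcal I\setminus J$ take auxiliary independent uniform variables $\xi_s$ on $[0,1]$, and put

$$I_{ij}=\prod_{s\in\mathcal I\setminus J}1\{k_s(D_s(i,j))\ge\xi_s\},\qquad S=\{s:\xi_s>1-\tau_s\}.$$

The mean of $I$ is $\Lambda$. Factors outside $S$ are identically 1, and $S$ is empty with probability $\pi_0$. Since $k_s$ is monotone, each factor is one of at most $n^2$ matrices $1\{D_s(i,j)\le\text{constant}\}$, whatever $\theta$ is.

An *atom* $a$ is a sequence of realizations $(S_0,I^0),\ldots,(S_r,I^r)$, with $r\ge0$ and $S_1,\ldots,S_r$ nonempty. Its weight $\pi(a)$ is the product of their probabilities, and its size is $|a|=\sum_l|S_l|\ge r$. Define

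$$A^a_{ij}=U_{ij}I^0_{ij}\prod_{l=1}^r\sum_kU_{ik}(1-I^l_{ik}),$$

so that $0\le A^a_{ij}\le U_{ij}$. Expanding the denominator of $W$ in a geometric series gives

$$W=\sum_a\pi(a)A^a,\qquad\sum_a\pi(a)=1/\pi_0.\tag{A3}$$

The $j$th factorial moment of $|S|$ is at most $\tau^j$. Therefore

$$\sum_a\pi(a)|a|^5\le\sum_{r\ge0}(r+1)^5(1-\pi_0)^{(r-1)_+}E|S|^5\le C\tau.\tag{A4}$$

An atom is specified by listing its coordinates and thresholds and marking the entries that begin $S_1,\ldots,S_r$. So, over all $\theta$, there are at most $(2dn^2)^j$ atoms of size $j$. The weights $\pi(a)$ are nonrandom, and the parameters outside $G$ enter (A3) only through them.

**Step (iv): Uniform concentration.** Assume first the moment condition in (8). Fix $J$, the parameters of $G$, and two atoms $a,a'$. Put

$$z=1+|a|+|a'|,\qquad A=(A^a\pm A^{a'})/2,\qquad e_i^A=\sum_jA_{ij}(Y_j-g_i).$$

We claim that for $x\ge1$, with probability at least $1-C_0e^{-x}$,

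$$\big|\|e^A\|^2-E\|e^A\|^2\big|+|\langle u,e^A\rangle|\le Cz^4(\sqrt{\Gamma x}+x).\tag{A5}$$

To prove this, let $\bar e^A_i=\sum_jA_{ij}(g_j-g_i)$ and

$$\psi_i=(\bar e_i^A)^2+\sum_jA_{ij}^2\sigma^2(\bar X_j)+\sum_jU_{ij}^2\le C,\qquad\Psi=\sum_iw_i\psi_i.$$

The mean of $\|e^A\|^2$ given $\bar X_1,\ldots,\bar X_n$ is $\Psi-V$.

*(a) We have $E\Psi\le C\Gamma$.* Condition on $\bar X_i=\bar x$ in the support of $w$. Now let $F=\sum_jG_{ij}$, $m=EF$, $q=\sum_jEG_{ij}^2$, and

$$\Phi=\sum_jG_{ij}I^0_{ij}\{g_j-g_i-\bar b(\bar x)\}.$$

Then $|\sum_jA^a_{ij}(g_j-g_i)|\le|\bar b(\bar x)|+|\Phi|/(1\vee F)$. The terms of $\Phi$ are independent and centered, so $E\Phi^2\le Cq$. Also $|\Phi|\le CF$, and $P(F<m/2)\le4q/m^2$ when $m\ge1$. It follows that

$$E\{\Phi^2/(1\vee F)^2\}\le Cq/(1+m)^2.$$

On the other hand, $1\vee F\le1+\sum_{l\ne j}G_{il}$. Independence and Jensen's inequality then give $E\sum_jU_{ij}^2\ge q/(1+m)^2$. The same bounds hold for $a'$, and summing over $i$ proves (a).

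*(b) Concentration in the regressors.* Delete observation $l$, set $G_{il}=0$, and recompute everything, marking the new quantities by $(l)$. The sum $\Psi^{(l)}=\sum_{i\ne l}w_i\psi_i^{(l)}$ does not depend on $\bar X_l$.

Deletion at most halves the denominator of $U_{ij}$. Hence $0\le U^{(l)}_{ij}-U_{ij}\le2U_{ij}U_{il}$ for $i,j\ne l$. Each of the $r$ sums in $A^a_{ij}$ stays in $[0,1]$ and changes by at most $3U_{il}$. Consequently

$$|A^{(l)}_{ij}-A_{ij}|\le3zU_{ij}U_{il}\quad(j\ne l),\qquad|A_{il}|\le U_{il}.$$

So $\bar e_i^A$ changes by at most $CzU_{il}$. The other two terms of $\psi_i$ change by at most $CzU_{il}(U_{il}+\sum_jU_{ij}^2)$. Each of $|\bar e^A_i|$, $U_{il}$, and $\sum_jU_{ij}^2$ is at most $\sqrt{\psi_i}$. Therefore

$$|\Psi-\Psi^{(l)}|\le w_l\psi_l+Cz^2\sum_iw_iU_{il}\sqrt{\psi_i}.$$

Use (A1), the Cauchy–Schwarz inequality, and the row sums of $U$. For some $\gamma=Cz^2\ge1$,

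$$|\Psi-\Psi^{(l)}|\le\gamma,\qquad\sum_l(\Psi-\Psi^{(l)})^2\le\gamma^2\Psi.$$

We now apply the entropy method for self-bounding functions. Let $\Psi$ be a bounded function of independent variables, and let $\Psi^{(l)}$ not depend on the $l$th. Theorem 6.6 of Boucheron, Lugosi, and Massart (2013) states that, for real $y$ and $\phi(v)=e^v-v-1$,

$$yE(\Psi e^{y\Psi})-Ee^{y\Psi}\log Ee^{y\Psi}\le\sum_lE\big[e^{y\Psi}\phi\{-y(\Psi-\Psi^{(l)})\}\big].$$

Put $\varphi(y)=\log Ee^{y\Psi}$. Since $\phi(v)\le v^2$ for $|v|\le1$, we get $(\varphi/y)'\le\gamma^2\varphi'$ for $0<|y|\le1/\gamma$. Integrating between 0 and $y$ gives $(1-\gamma^2y)\varphi(y)\le yE\Psi$ for either sign of $y$. Thus

$$\varphi(y)-yE\Psi\le2\gamma^2y^2E\Psi\qquad\text{for }|y|\le1/(2\gamma^2).$$

By Markov's inequality and (a), $|\Psi-E\Psi|\le C(z^2\sqrt{\Gamma x}+z^4x)$ with probability at least $1-2e^{-x}$. On that event $\Psi\le C(\Gamma+z^4x)$. Taking $A=0$ gives the same deviation bound for $V$.

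*(c) Concentration in the errors.* Let $u$ have independent centered entries with sub-Gaussian norms at most $\varsigma$. The Hanson–Wright inequality (Rudelson & Vershynin, 2013) states that, for a fixed matrix $Q$, with probability at least $1-2e^{-x}$,

$$|u^{\top}Qu-Eu^{\top}Qu|\le C_0\varsigma^2(\|Q\|_F\sqrt x+\|Q\|_{\rm op}\,x).$$

With the same probability, a fixed linear form satisfies $|y^\top u|\le C_0\varsigma|y|_2\sqrt x$.

Condition on the regressors and put $\Omega=\mathrm{diag}(w_i)$. The random parts of $\|e^A\|^2$ and $\langle u,e^A\rangle$ are quadratic forms with matrices $A^\top\Omega A$ and $\Omega A$, and linear forms with coefficients $2A^\top\Omega\bar e^A$ and $\Omega\bar e^A$. The matrix $\Omega A$ has zero diagonal, so $\langle u,e^A\rangle$ is centered.

By (A1) and Schur's test, $\|A\|_{\rm op}\le C$. The Frobenius norms of both matrices, and the lengths of both vectors, are then at most $C\sqrt\Psi$. The conditional deviations are therefore at most $C(\sqrt{\Psi x}+x)$. Together with (b), this proves (A5).

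*(d) Uniformity.* Restrict the parameters of $G$, namely $1/h_s\in[0,n]$ and $\lambda_s\in[0,1]$, to a grid of mesh $n^{-C_0}$. Take

$$x=C_0'\{\log n+(|J|+|a|+|a'|)\log(nd)\}$$

with $C_0'$ large. By the count in step (iii), with probability $1-O(n^{-1})$, (A5) holds simultaneously for all $J$ with $|J|\le2B$, all grid points, all pairs of atoms, and both signs.

By (A3), $\|e\|^2$ is the sum of $\pi(a)\pi(a')\langle e^{A^a},e^{A^{a'}}\rangle$. Each inner product is the difference between the two values of $\|e^A\|^2$. Likewise, $\langle u,e\rangle$ is a mixture of the terms with $a=a'$ and the plus sign. By (A4),

$$\sum_{a,a'}\pi(a)\pi(a')z^4\le C,\qquad\sum_{a,a'}\pi(a)\pi(a')z^4x\le C\{\log n+(|J|+\tau)\log(nd)\}.$$

Sum (A5), using the Cauchy–Schwarz inequality, $\Gamma\le CR$, and $|J|\le2\tau$. This gives

$$\big|\|e\|^2-R\big|+|\langle u,e\rangle|\le C(\sqrt{Rt_\theta}+t_\theta),\qquad t_\theta=\log n+\tau\log(nd).\tag{A6}$$

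For $\theta$ off the grid, round the $1/h_s$ in $G$ down and the $\lambda_s$ in $G$ up, keeping $J$ fixed. This preserves (4), and steps (i)–(iii) still apply, since they need only $|J|\le2B$ and $\tau_s\le1/2$ on $\mathcal I\setminus J$. A change of at most $\eta$ in every $G_{ij}$ changes every $W_{ij}$ by at most $Cn\eta$. By Hölder continuity, a large enough $C_0$ makes the changes in $R$, $\|e\|^2$, and $\langle u,e\rangle$ at most 1 when $\max_i|u_i|\le n$. Hence, with probability tending to 1, (A6) holds for all $\theta$ satisfying (4). No condition on $d$ has been used.

Under (9), apply the same argument to the conditionally centered versions of $u_i1(|u_i|\le n^{\delta/8})$. With probability tending to 1, these all differ from the $u_i$ by $O(n^{-3})$. Their conditional variances differ from $\sigma^2$ by $O(n^{-3})$. So the quantities in (A6) change by $o(1)$. In (c) we now have $\varsigma=O(n^{\delta/8})$, and (A6) holds with $C$ replaced by $n^{\delta/4+o(1)}$.

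**Step (v): Conclusion.** By (A2), $R\ge c\nu_n$ throughout (4). Under (8) or (9), it follows from (A6) that $T/R$ and $\|e\|^2/R$ tend to 1 in probability, uniformly in $\theta$.

Choose a nonrandom $\theta^0$ satisfying (4), with $\tau=0$ and $M(\theta^0)/M_n^*\to1$. By the Chernoff bound in step (ii), $\theta^0\in\Theta^0$ with probability tending to 1. Then $T(\hat\theta)\le T(\theta^0)$, and (A2) yields

$$\{1-o(1)\}\{M(\hat\theta)+M_2(\hat\theta)\mathcal L(\hat\theta)\}\le R(\hat\theta)/n_\omega\le\{1+o_p(1)\}M_n^*.$$

Since $M(\hat\theta)\ge M_n^*$, all the assertions follow. ∎

### PROOF OF THEOREM 2.2

**Step (i): The relevant regressors.** By (6), both $\mu$ and $E\bar{\mathcal K}^2$ are of exact order $\bar H$ on the support of $w$. Thus $M_2\asymp1/(n\bar H)$, and (11) gives $M_n^*\asymp n^{-\beta/(p_1+\beta)}$.

If $M\le2M_n^*$, then (11) makes every relevant $h_s$ at most $Cn^{-1/(p_1+\beta)}$. This implies $M_2\ge cM_n^*$. Theorem 2.1 now gives $\mathcal L(\hat\theta)\to0$ in probability.

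Under (14), Taylor expansion as $\bar\theta\to0$ gives, uniformly on the support of $w$,

$$\bar b=\sum_s\lambda_sB_{1s}+\sum_sh_s^2B_{2s}+o\Big(\sum_s\lambda_s+\sum_sh_s^2\Big),\qquad\bar v=\frac{\kappa^{p_1}\sigma^2\{1+o(1)\}}{\bar f\,h_1\cdots h_{p_1}}.$$

The first term of $\chi$ is a nonnegative quadratic form in $(a_s^2,b_s)$. It cannot vanish at a nonzero vector with nonnegative entries, because adding that vector to the minimizer would produce a second minimizer. Hence $M_1\asymp(\sum\lambda_s+\sum h_s^2)^2$ near $\bar\theta=0$. Elsewhere $M_1$ is bounded and, by (14), bounded away from 0. This proves (11) with $\beta=4$.

Put $a_s=n^{1/(p_1+4)}h_s$ and $b_s=n^{2/(p_1+4)}\lambda_s$. The same facts show that $\chi$ has compact sublevel sets and that

$$M=\{1+o(1)\}n^{-4/(p_1+4)}\chi(a,b)\qquad\text{as }\bar\theta\to0,\ n\to\infty.$$

By theorem 2.1 and (14), the relevant part of $\hat\theta$ tends to 0, and $\chi(\hat a,\hat b)\to\min\chi$ in probability. Uniqueness gives $(\hat a,\hat b)\to(a^0,b^0)$.

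**Step (ii): The irrelevant regressors.** We must rule out cancellation among the kernel factors of dependent regressors. It suffices to prove the following deterministic statement: along any sequence of arrays and parameters satisfying (4) and (12), $\mathcal L\to0$ implies $\max_{s\in\mathcal I}\tau_s\to0$.

Call $i$ *regular* if it is good and $1-N_i/(n-1)\le\sqrt{\mathcal L}$. All but $o(n)$ indices with $\omega_i\ge c_1$ are regular. Uniformly over regular $i$, we have $\ell_i\to\infty$ and

$$\frac1{n-1}\sum_{j\ne i}\Big\{\frac{(n-1)L_{ij}}{\ell_i}-1\Big\}^2=\frac{n-1}{N_i}-1\to0.$$

So the average of $L_{ij}$ over any set of $j$ of size proportional to $n$ is $\{1+o(1)\}\ell_i/n$. This remains true if $L_{ii}=1$ is included.

Let $\mathcal C_1,\mathcal C_2$ be sets of regular indices with sizes proportional to $n$, and let $[L]_{kl}$ be the average of $L$ over $\mathcal C_k\times\mathcal C_l$. Since $L$ is symmetric,

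$$[L]_{11}\sim[L]_{12}=[L]_{21}\sim[L]_{22}>0.\tag{A7}$$

Suppose that $\tau_s\ge\delta_1>0$ along a subsequence, where $s\in\mathcal I$ may depend on $n$. Then $k_s(c_1)$ is bounded away from 1. We shall take $\mathcal C_k\subset E_k$, where $E_1,E_2$ are the sets that (12) provides for $s$.

Suppose further that $L_{ij}=L'_{ij}L''_{ij}$, where $L'$ is a product of kernel factors that includes $k_s$, and $L'\ge\underline L>0$ within each $\mathcal C_k$. Suppose also that $e^{-\zeta}P_{ij}\le L''_{ij}\le e^{\zeta}P_{ij}$ for a positive semidefinite matrix $P$. Since $[P]_{12}^2\le[P]_{11}[P]_{22}$,

$$[L]_{12}\le\frac{k_s(c_1)e^{2\zeta}}{\underline L}\,([L]_{11}[L]_{22})^{1/2}.\tag{A8}$$

This contradicts (A7) if the leading factor stays below a constant less than 1. We arrange this in each case of (13). Recall that the discrete kernels, the kernels $\exp(-c|x-x'|^\alpha)$ with $0<\alpha\le2$, and their products are positive semidefinite.

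If $K$ is Gaussian, let $L'$ be the single factor $k_s$, and take $P=L''$ and $\zeta=0$. By the pigeonhole principle, choose each $\mathcal C_k$ with $D_s\le c_1/2$ within it. Then $\underline L=k_s(c_1/2)$ for continuous $s$, and $\underline L=1$ for discrete $s$. The factor in (A8) is at most $(1-\delta_1)^{3c_1^2/4}$.

If $K$ has compact support, the irrelevant bandwidths are eventually bounded away from 0. Otherwise, the regular parts of the two sets for the regressor with the smallest bandwidth would give $[L]_{12}=0$, contrary to (A7).

Fix a small $\eta<\delta_1$ and let $L'$ collect the factors with $\tau_t>\eta$. There are at most $B/\eta$ of them, so the pigeonhole principle gives sets $\mathcal C_k$ with $\underline L=1-\eta$. For every remaining continuous regressor $t$, (13) gives

$$\sup_{0\le D\le1}\big|\log k_t(D)+c_*(D/h_t)^\alpha\big|\le\varepsilon(\eta)\tau_t,$$

where $\varepsilon(\eta)\to0$ as $\eta\to0$. So (A8) holds with $\zeta=B\varepsilon(\eta)$, and a small enough $\eta$ gives the contradiction. ∎

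### PROOF OF THEOREM 3.1

Put $t=\min(\log d,n)$. As above, $\nu_n\asymp n^{p_1/(p_1+\beta)}$, so $\log n=o(\nu_n)$, $\nu_n=o(n)$, and $\nu_n=O(t)$. Let $\mathcal D=\{(\bar X_i,Y_i)\}_{i=1}^n$. In steps (i) and (ii), $W$, $e$, and $V$ refer to the vector $\theta^0$ in the proof of theorem 2.1, for which $W=U$. By (A2) and (A6),

$$T(\theta^0)=\{1+o_p(1)\}\nu_n,\qquad\|e\|^2+V=O_p(\nu_n).$$

**Step (i): Adding one dummy.** Add to $\theta^0$ a column $Z\in\{-1,1\}^n$ with $\lambda=(1-\zeta)/(1+\zeta)$, where $0<\zeta\le1/2$. Let $T_\zeta(Z)$ be the resulting value of $T$. With probability tending to 1, all the sums in (5) are at least 3 at $\theta^0$. The new point then lies in $\Theta^0$ for every $Z$.

The kernel is multiplied by $(1+\zeta Z_iZ_j)/(1+\zeta)$. Hence $e_i$ changes by $\zeta Z_i\Delta_i/(1+\zeta Z_i\bar Z_i)$, where

$$\bar Z_i=\sum_jW_{ij}Z_j,\qquad\Delta_i=\sum_jW_{ij}Z_j(Y_j-g_i-e_i).$$

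Expanding the squares gives

$$T_\zeta(Z)-T(\theta^0)\le2\zeta\,\Xi+C\zeta^2\sum_iw_i(\Delta_i^2+e_i^2+u_i^2\bar Z_i^2),\tag{A9}$$

where $\Xi=\sum_{i\ne j}q_{ij}Z_iZ_j$ and $q_{ij}=w_i(e_i-u_i)W_{ij}(Y_j-g_i-e_i)$.

**Step (ii): A tilted dummy.** Put $y_i=\{\operatorname{sgn}u_i-E(\operatorname{sgn}u_i|\bar X_i)\}/2$. Then $|y_i|\le1$ and $E(y_i|\bar X_i)=0$. By Hölder's inequality and the moment bounds,

$$m_i:=E(u_iy_i|\bar X_i)=E(|u_i|\,|\,\bar X_i)/2\ge c.$$

Let $\rho^2=t/(4n)$. Under a new law $P^*$, let $\mathcal D$ keep its distribution and, given $\mathcal D$, let the $Z_i$ be independent with means $\rho y_i$. Stochastic orders in this step refer to $P^*$.

Given the relevant regressors, the $Z_j$ are independent and centered, and $Z_j(Y_j-g_i)$ has mean $\rho m_j$ and bounded variance. So the last sum in (A9) is $O_p(n\rho^2+\nu_n)=O_p(t)$.

The variance of $\Xi$ given $\mathcal D$ is at most

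$$2\sum_{i,j}q_{ij}^2+\rho^2\sum_i\Big\{\sum_j(|q_{ij}|+|q_{ji}|)\Big\}^2.$$

Given the relevant regressors, $q_{ij}^2$ has mean at most $Cw_iW_{ij}^2$. By Minkowski's inequality and (A1), the variance is $O_p(t)$.

The mean of $\Xi$ given $\mathcal D$ is

$$\rho^2\sum_iw_i(e_i-u_i)y_i\sum_jW_{ij}(Y_j-g_i-e_i)y_j.$$

The vector of inner sums differs from the vector with entries $\bar m_i=\sum_jW_{ij}m_j$ by $O_p(\sqrt{\nu_n})$ in the norm $\|\cdot\|$. By the Cauchy–Schwarz and Chebyshev inequalities, the mean equals

$$-\rho^2\Big\{\sum_iw_im_i\bar m_i+o_p(n)\Big\}.$$

Thus $\Xi\le-ct$ with probability tending to 1. By (A9), for a small fixed $\zeta$ depending on $\eta$, the event

$$\mathcal E=\{T_\zeta(Z)\le T(\theta^0)-c\zeta t\}$$

has $P^*(\mathcal E)\ge1-\eta/4$ for large $n$.

**Step (iii): Return to fair coins.** With probability at least $1-\eta/2$ we have $P^*(\mathcal E|\mathcal D)\ge1/2$. The likelihood ratio $\prod_i(1+\rho y_iZ_i)$ has conditional $P^*$-mean at most $e^{n\rho^2}=e^{t/4}$. It therefore exceeds $e^{t/2}$ with conditional $P^*$-probability at most $e^{-t/4}$. For such $\mathcal D$, a fair column satisfies

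$$P(\mathcal E|\mathcal D)\ge e^{-t/2}(1/2-e^{-t/4}).$$

There are $d\ge e^t$ independent columns, so one of them satisfies $\mathcal E$ with conditional probability tending to 1. Hence, for some $c'>0$, with probability at least $1-\eta/2-o(1)$,

$$T(\hat\theta)\le\nu_n-c't.\tag{A10}$$

This proves the first inequality of the theorem.

For the second, merge identical columns by multiplying their $\lambda_s$. This leaves the kernel unchanged and does not increase $\tau$. At most $\min(d,2^n)$ columns remain, so on $\Theta$ the bound (A6) holds with $t_\theta$ replaced by $\log n+2\tau t$. For a small fixed $\delta_1>0$, (A2) and (A6) then show that, with probability tending to 1, every $\theta\in\Theta$ with $\tau\le\delta_1$ satisfies

$$T\ge(1-C\sqrt{\delta_1})R-C\sqrt{\delta_1}\,t\ge\nu_n-\{C'\sqrt{\delta_1}+o(1)\}t.$$

If $C'\sqrt{\delta_1}<c'$, no such $\theta$ satisfies (A10) for large $n$. Therefore $\sum_{s\in\mathcal I}(1-\hat\lambda_s)>\delta_1$. ∎
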